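\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\assume}[2]{\medskip\noindent(#1) {\it #2}\medskip}

\title{\bf The price of time discretization and state errors for Bellman-optimal Markov controls of nondegenerate periodic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider uniformly nondegenerate diffusions on the torus with a compact set of actions, which affect both the drift and the diffusion matrix. We maximize the average reward per unit time or the long run risk sensitive functional with an arbitrary risk factor. Let $u$ be any Borel maximizer in the Bellman equation. For data of class $C^{1,1}$ in the state, we prove that applying $u$ to an estimate of the state costs at most $C\eps^2$, if the error has size $\eps$ in a conditional $L^p$ sense with $p>2$. In particular, sampling $u$ with step $h$ and holding it between the samples costs $O(h)$. For data of class $C^\kappa$, $0<\kappa<2$, the orders are $\eps^\kappa$ and $h^{\kappa/2}$. These orders are sharp over the respective classes. We need no regularity of $u$ and no uniqueness for its closed loop equation. The main tool is a Harnack type inequality for the regret of a single action.
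\end{abstract}

\section{INTRODUCTION}

Let the state space be the torus $\R^d/(2\pi\mathbb Z)^d$ and let $U$ be a compact metric space of actions. We identify functions on the torus with periodic functions on $\R^d$, and we lift all processes to $\R^d$. We are given a drift $b(x,a)$, a symmetric diffusion matrix $A(x,a)$ and a reward $c(x,a)$, all jointly continuous and periodic in $x$. Put $\sigma=A^{1/2}$. Two assumptions are in force throughout.

\assume{Ell}{There is $\nu>0$ such that $\nu I\le A(x,a)\le\nu^{-1}I$ for all $x,a$.}

\assume{Reg}{For some $\kappa\in(0,2]$ the functions $b,A,c$ are bounded in $C^\kappa$ with respect to $x$, uniformly in $a$. Here $C^\kappa$ means $C^{0,\kappa}$ for $\kappa\le1$ and $C^{1,\kappa-1}$ for $\kappa>1$.}

A \emph{controlled process} consists of a filtered probability space $(\Omega,F,(F_t),P)$ with an $(F_t)$-Brownian motion $W$, a progressively measurable $U$-valued process $(a_t)$, and an adapted solution of
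\begin{equation}\label{sde}
X_t=x+\int_0^t b(X_s,a_s)\,ds+\int_0^t\sigma(X_s,a_s)\,dW_s .
\end{equation}
We maximize the \emph{average reward per unit time}
\[
I^0=\liminf_{T\to\infty}\frac1T\,E\int_0^Tc(X_t,a_t)\,dt,
\]
or the \emph{long run risk sensitive functional} with risk factor $\alpha\neq0$,
\[
I^\alpha=\liminf_{T\to\infty}\frac1{\alpha T}\ln E\exp\Big\{\alpha\int_0^Tc(X_t,a_t)\,dt\Big\}.
\]
For $\alpha=0$ an expression $\frac1\alpha\ln Ee^{\alpha Z}$ is read as $EZ$.

Fix $\alpha\in\R$, and write $A:M=\operatorname{tr}(AM)$. The optimal value $\lambda$ is determined by the Bellman equation
\begin{equation}\label{bellman}
\max_{a\in U}\Big\{\tfrac12A(x,a):D^2V(x)+H(x,a,\nabla V(x))\Big\}=\lambda,
\end{equation}
where $H(x,a,\xi)=b(x,a)\cdot\xi+\frac\alpha2A(x,a)\xi\cdot\xi+c(x,a)$. This equation has a periodic classical solution $V$ (Lemma \ref{exist}). We call
\[
G(x,a)=\lambda-\tfrac12A(x,a):D^2V(x)-H(x,a,\nabla V(x))\ \ge0
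\]
the \emph{regret} of the action $a$ at $x$. A \emph{Bellman control} is a Borel map $u$ with $G(x,u(x))=0$ for all $x$. Such maps exist by measurable selection. They are usually discontinuous, and in practice they cannot be evaluated at the exact current state.

\begin{example}\label{ex1}
Let $h>0$, $[t]=h\lfloor t/h\rfloor$ and $a_t=u(X_{[t]})$. On each interval between two samples the action is constant, so \eqref{sde} has a weak solution, unique in law \cite{SV}. This is the time discretization studied by Stettner \cite{St}. He evaluates it with the discrete functional
\[
I^{\alpha,h}(u)=\liminf_{n\to\infty}\frac1{\alpha nh}\ln E\exp\Big\{\alpha h\sum_{i=0}^{n-1}c\big(X_{ih},u(X_{ih})\big)\Big\}.
\]
\end{example}

The purpose of \cite{St} is to justify this procedure as a source of nearly optimal controls. It is shown there, for general Markov processes and general Markov controls, that the discretized functionals converge. The hypotheses include convergence in variation of the discretized transition kernels to those of the closed loop process, and ergodicity which is uniform in $h$. No rate is obtained. When the diffusion matrix is controlled, even the closed loop process need not be well defined. Indeed, for $d\ge3$ uniqueness in law can fail for Borel uniformly elliptic coefficients \cite{Na}, and every Borel map is a Bellman control if $c$ is constant.

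We determine the order of the loss for every Bellman control. Sampling is treated as one of many possible sources of an error in the state.

\assume{Est}{There are $p>2$, $\eps\in(0,1]$, $\eta\ge0$ and $t_0\ge1$ such that for every $t\ge t_0$ some $F_t$-measurable random vector $Y_t$ satisfies, almost surely,
\[
E\big\{|Y_t-X_t|^p\,\big|\,F_{t-\eps^2}\big\}\le\eps^p,\qquad G(Y_t,a_t)\le\eta .
\]}

\noindent
The main case is $a_t=u(Y_t)$ with a Bellman control $u$, and then $\eta=0$. The error $Y_t-X_t$ may be biased, may depend on the whole past, and may be chosen by an adversary. Our main result (Theorems \ref{average} and \ref{risk}) is that under (Ell), (Reg) and (Est)
\begin{equation}\label{main}
\lambda-C(\eps^\kappa+\eta)\le I^\alpha\le\lambda .
\end{equation}
For $C^{1,1}$ data the loss is therefore quadratic in the error, as it is in linear quadratic problems. In particular $|I^{\alpha,h}(u)-\lambda|\le Ch$. Section \ref{cons} gives further consequences for delays, rounding, noisy observation and smoothing of controls. It also shows that the exponent $\kappa$, the condition $p>2$ and the conditioning in (Est) cannot be improved or omitted.

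Earlier rates for piecewise constant controls concern mainly the optimal value. For possibly degenerate finite horizon problems with Lipschitz data, Krylov \cite{Kr99} obtained the order $h^{1/6}$ and Jakobsen, Picarelli and Reisinger \cite{JPR} the order $h^{1/4}$. The order $h$ is obtained in \cite{JPR} when fourth order derivatives of the discretized value function are bounded, which typically fails for bang-bang controls. Approximations of ergodic problems are studied in \cite{PY,BKPY}, errors of entropy regularized randomized policies in \cite{PZZ}, and the cost of holding actions in jump models in \cite{Zh}. For a bounded measurable drift and additive noise, a randomized Euler scheme converges in variation with order $h^{1/2}$ \cite{BJ}. Stability of long run functionals with respect to Markov controls is the subject of \cite{St0,St}. We assume nondegeneracy, so \eqref{main} does not contain the results of \cite{Kr99,JPR}. To our knowledge, however, neither \eqref{main} nor its special case for Example \ref{ex1} was known with a controlled diffusion matrix.

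The difficulty is that the Evans--Krylov theory \cite{Ev,Kr82,Sa} makes $G$ only H\"older continuous, with a small exponent $\gamma$. A pointwise estimate thus gives a loss of order $\eps^\gamma$. To do better one must show that the process seldom visits the places where an error is expensive. Nothing is known about the shape of these places, and the errors themselves change the law of the process.

We compare two scales instead. Theorem \ref{harnack} says that the regret caused by an error of size $\eps$ is a small fraction of a quantity which measures the regret of the best constant action on a ball of radius $R\gg\eps$. Proposition \ref{test} says that, along \emph{every} controlled process, the time average of this quantity is at most a constant times the loss plus $R^\kappa$. Taking $R$ to be a large fixed multiple of $\eps$, we bound the loss by a fraction of itself plus $C\eps^\kappa$.

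Theorem \ref{harnack} is the main new ingredient. Proposition \ref{test} combines Bernstein's device with the familiar fact that averages of solutions of a convex equation are supersolutions, see \cite{Kr99,CS}. It is related to the estimates of difference quotients against optimal invariant measures in \cite{EG,Go}.

\section{The regret function}

We write $B(x,R)$ for open balls, $B_R=B(0,R)$, and $\fint$ for averages. The H\"older seminorm on $B$ is denoted by $[f]_{\gamma,B}$. Let $\kappa_1=\min(\kappa,1)$.

We use Safonov's form of the Evans--Krylov theorem (\cite{Sa}, see also \cite[Chapters 6 and 8]{CC}). There is $\bar\gamma(d,\nu)\in(0,1)$ with the following property for $0<\gamma<\bar\gamma$. Suppose that $v\in C^{2,\gamma}(B_1)$ solves $\sup_a\{A_a(z):D^2v+f_a(z)\}=0$ in $B_1$, where $a$ runs over any set and
\begin{equation}\label{coef}
\tfrac\nu2I\le A_a\le\nu^{-1}I,\qquad [A_a]_{\gamma}\le K .
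\end{equation}
Then
\begin{equation}\label{saf}
\|v\|_{C^{2,\gamma}(B_{1/2})}\le C(d,\nu,\gamma,K)\Big(\sup_{B_1}|v|+\sup_a\|f_a\|_{C^\gamma(B_1)}\Big).
\end{equation}
We fix $\gamma\in(0,\min(\bar\gamma,\kappa_1))$.

Put $L^a=\frac12A(\cdot,a):D^2+b(\cdot,a)\cdot\nabla$. The same theory gives the following solvability result. If $k_a\le-\delta<0$ and $f_a$ are periodic and uniformly bounded in $C^\gamma$, then $\sup_a\{L^aw+k_aw+f_a\}=0$ has a unique periodic $C^{2,\gamma}$ solution. It satisfies the analogue of \eqref{saf} with a constant independent of $\delta$. The same holds with $\inf$ in place of $\sup$. The next lemma is a standard consequence.

\begin{lemma}\label{exist}
For every $\alpha\in\R$ there are $\lambda\in\R$ and a periodic $V\in C^{2,\gamma}$ which satisfy \eqref{bellman}.
\end{lemma}

\begin{proof}
Let $\alpha=0$ and let $w_\delta$ solve $\max_a\{L^aw+c\}=\delta w$. Then $|\delta w_\delta|\le\sup|c|$. Suppose that $\operatorname{osc}w_\delta$ is unbounded as $\delta\to0$. Then a subsequence of $(w_\delta-\min w_\delta)/\operatorname{osc}w_\delta$ converges in $C^2$ to a nonconstant periodic solution of $\max_aL^aw=0$, contrary to the strong maximum principle. Hence $w_\delta-\min w_\delta$ is bounded in $C^{2,\gamma}$, and we pass to the limit.

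Let $\alpha\ne0$. For $w=e^{\alpha V}$ equation \eqref{bellman} reads $\mathcal Fw=\alpha\lambda w$. Here $\mathcal Fw$ is the maximum (if $\alpha>0$) or the minimum (if $\alpha<0$) over $a$ of $L^aw+\alpha cw$. For $\mu>|\alpha|\sup|c|$ the map $S=(\mu-\mathcal F)^{-1}$ is continuous and compact on periodic $C^\gamma$ functions, and $\min Sf\ge\min f/(2\mu)$ for $f\ge0$. Apply Schauder's theorem to $w\mapsto S(w+\delta)/\|S(w+\delta)\|_{C^\gamma}$ on the nonnegative part of the unit ball. We obtain $w_\delta>0$ of norm one with $S(w_\delta+\delta)=s_\delta w_\delta$. Comparing minima gives $s_\delta\ge1/(2\mu)$. Letting $\delta\to0$ along a subsequence, we get a nonzero $w\ge0$ with $Sw=sw$ and $s>0$. Thus $\mathcal Fw=(\mu-1/s)w$, and $w>0$ by the strong maximum principle.
\end{proof}

We fix such a pair $(\lambda,V)$. From now on constants depend only on $d$, $\alpha$, $\gamma$, the quantities in (Ell) and (Reg), $\|\nabla V\|_{C^{1,\gamma}}$, and the exponents and bounds fixed in the statement at hand. They never depend on $x,a,R,\eps,\eta,h,T$, or otherwise on the controlled process.

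We need a version of \eqref{saf} which allows the $f_a$ to be arbitrarily large.

\begin{lemma}\label{absorb}
Let $v\in C^{2,\gamma}(\overline{B_2})$ satisfy $\max_a\{A_a(z):D^2v+f_a(z)\}=0$ in $B_2$, with the maximum attained at every point. Assume \eqref{coef} and, for some $m\ge0$ and all $a$,
\[
[f_a]_{\gamma,B_2}\le K\Big(\inf_{B_2}|f_a|+m\Big).
\]
Then $\|v\|_{C^{2,\gamma}(B_1)}\le C(\|v\|_{L^1(B_2)}+m)$, where $C=C(d,\nu,\gamma,K)$.
\end{lemma}

\begin{proof}
Let $B(z,r)\subset B_2$. Discard the actions which are not maximizers at any point of $B(z,r)$. The equation still holds in this ball. For each remaining action we have $|f_a|\le C\sup_{B(z,r)}|D^2v|$ at some point, and so
\[
\|f_a\|_{C^\gamma(B_2)}\le C\Big(\sup_{B(z,r)}|D^2v|+m\Big).
\]
By the rescaled estimate \eqref{saf} and interpolation, for every $\delta>0$,
\begin{align*}
r^{2+\gamma}[D^2v]_{\gamma,B(z,r/2)}&\le C\Big(\sup_{B(z,r)}\big(|v|+r^2|D^2v|\big)+m\Big)\\
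&\le\delta r^{2+\gamma}[D^2v]_{\gamma,B(z,r)}+C_\delta\big(r^{-d}\|v\|_{L^1(B_2)}+m\big).
\end{align*}
Let $Q<\infty$ be the supremum of $r^{d+2+\gamma}[D^2v]_{\gamma,B(z,r)}$ over all balls with $B(z,2r)\subset B_2$. A segment in such a ball can be cut into at most nine pieces, each lying in a ball $B(z',r/4)$ with $z'\in B(z,r)$. The last estimate, used on the balls $B(z',r/2)$, gives $Q\le C\delta Q+C_\delta(\|v\|_{L^1(B_2)}+m)$. We choose $\delta$ small and interpolate once more.
\end{proof}

Define
\[
\omega(x,R)=\sup_{y,y'\in B(x,R)}|D^2V(y)-D^2V(y')|,\qquad
g(x,R)=\min_{a\in U}\fint_{B(x,R)}G(y,a)\,dy,
\]
\[
e(x,R)=g(x,R)+\omega(x,R/2)^2+R^\kappa .
\]
The functions $\omega$ and $g$ are bounded. By inclusion of balls,
\begin{equation}\label{mono}
e(x,R/2)\le2^de(x',R)\qquad\text{if }|x-x'|\le R/4 .
\end{equation}
We also use the submultiplicative norm $\|f\|_{x,R}=\sup_{B(x,R)}|f|+R^\gamma[f]_{\gamma,B(x,R)}$.

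\begin{lemma}\label{freeze}
Let $x\in\R^d$ and $0<R\le1$.

(i) If $\Pi$ is a quadratic polynomial with $|D^2\Pi|\le\sup|D^2V|$, then
\[
\|D^2V-D^2\Pi\|_{x,R}\le C\Big(R^{-2}\fint_{B(x,2R)}|V-\Pi|+R^{\kappa_1}\Big).
\]

(ii) For each $a$ there is an affine function $l_a$ such that
\begin{equation}\label{frozen}
G(y,a)=l_a(y)-\tfrac12A(x,a):D^2V(y)+N_a(y),\qquad
\|N_a\|_{x,R}\le C\big(R\,\omega(x,2R)+R^\kappa\big).
\end{equation}
\end{lemma}

\begin{proof}
(i) Put $y=x+Rz$ and $v(z)=R^{-2}(V-\Pi)(y)$. Then $v$ solves the equation of Lemma \ref{absorb} with
\[
A_a(z)=\tfrac12A(y,a),\qquad f_a(z)=\tfrac12A(y,a):D^2\Pi+H(y,a,\nabla V(y))-\lambda .
\]
Since $\nabla V$ is Lipschitz, $[f_a]_{\gamma,B_2}\le CR^{\kappa_1}$. The claim follows from that lemma.

(ii) Put $M=D^2V(x)$, $\Theta(y)=D^2V(y)-M$ and $\xi(y)=\nabla V(x)+M(y-x)$. Part (i) with the Taylor polynomial of $V$ gives
\[
\|\Theta\|_{x,R}\le C\big(\omega(x,2R)+R^{\kappa_1}\big).
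\]
Up to an additive constant, $G(y,a)+\frac12A(x,a):D^2V(y)$ equals $-(T_1+T_2+T_3)$, where
\begin{align*}
T_1&=\tfrac12A(y,a):M+H(y,a,\xi(y)),\\
T_2&=\tfrac12\big(A(y,a)-A(x,a)\big):\Theta(y),\\
T_3&=\Big(b(y,a)+\tfrac\alpha2A(y,a)\big(\nabla V(y)+\xi(y)\big)\Big)\cdot\big(\nabla V(y)-\xi(y)\big).
\end{align*}
The function $T_1$ is bounded in $C^\kappa(B(x,1))$, so it differs from an affine function by at most $CR^\kappa$ in the norm $\|\cdot\|_{x,R}$. Next, $\|T_2\|_{x,R}\le CR^{\kappa_1}\|\Theta\|_{x,R}$. This is at most $CR^\kappa$ if $\kappa\le1$, and at most $C(R\,\omega(x,2R)+R^2)$ if $\kappa>1$. Finally, $\|T_3\|_{x,R}\le C\|\nabla V-\xi\|_{x,R}\le CR\,\omega(x,R)$.
\end{proof}

Lemma \ref{freeze} bounds the oscillation of $G(\cdot,a)$ in terms of the oscillation of the whole Hessian. This is not enough for us, since the Hessian may vary a lot in directions which the regret does not see. In the next theorem the Hessian enters only through its square.

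\begin{theorem}\label{harnack}
Under (Ell) and (Reg), for all $x\in\R^d$, $R>0$, $a\in U$ and $y,y'\in B(x,R)$,
\[
|G(y,a)-G(y',a)|\le C\Big(\frac{|y-y'|}R\Big)^\gamma\Big(\inf_{B(x,R)}G(\cdot,a)+e(x,16R)\Big).
\]
\end{theorem}

\begin{proof}
For $R\ge1/4$ this follows from the uniform $\gamma$-H\"older continuity of $G$, because $R^\gamma\le CR^\kappa$. Let $R<1/4$. Put
\[
v(z)=R^{-2}V(x+Rz),\qquad G_a(z)=G(x+Rz,a),\qquad A_a=\tfrac12A(x,a).
\]
Use \eqref{frozen} on $B(x,4R)$ and rescale, keeping the names $l_a$ and $N_a$. We get
\[
G_a=l_a-A_a:D^2v+N_a\ge0,\qquad \min_aG_a=0\qquad\text{in }B_4 .
\]
Let $a_0$ be a minimizer in the definition of $g(x,4R)$ and set
\[
m=\|G_{a_0}\|_{L^1(B_4)}+\sup_a\|N_a\|_{C^\gamma(B_4)} .
\]
Since $R\,\omega(x,8R)\le R^\kappa+\omega(x,8R)^2$, we have $m\le Ce(x,16R)$.

Let $L_0=A_{a_0}:D^2$, an operator with constant coefficients. Let $w$ be the convolution of its fundamental solution with $(N_{a_0}-G_{a_0})1_{B_4}$. Then
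\[
\|w\|_{L^1(B_4)}\le Cm,\qquad L_0(v-w)=l_{a_0}\quad\text{in }B_4 .
\]
Hence $v-w$ is smooth in $B_4$, and $w\in C^{2,\gamma}(\overline{B_2})$. For every action $a$ define
\[
k_a=l_a-A_a:D^2(v-w).
\]
Operators with constant coefficients commute and the $l_a$ are affine, so $L_0k_a=0$ in $B_4$. Moreover,
\begin{equation}\label{split}
G_a=k_a+N_a-A_a:D^2w .
\end{equation}

By the mean value property for $L_0$, there is a probability density $\chi\in C_c^\infty(B_1)$ such that $k_a=\chi*k_a$ in $B_3$. Its $C^2$ norm depends only on $d$ and $\nu$. As $G_a\ge0$, formula \eqref{split} gives
\[
k_a=\chi*G_a-\chi*N_a+(A_a:D^2\chi)*w\ge-C_0m\qquad\text{in }B_3 .
\]
Thus $k_a+C_0m$ is a nonnegative $L_0$-harmonic function in $B_3$. Harnack's inequality and the interior gradient estimate yield
\begin{equation}\label{kgrad}
\sup_{B_2}|\nabla k_a|\le C\inf_{B_2}(k_a+C_0m)\qquad\text{for all }a .
\end{equation}

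By \eqref{split}, $w$ solves $\max_a\{A_a:D^2w+f_a\}=0$ with $f_a=-k_a-N_a$. By \eqref{kgrad}, $[f_a]_{\gamma,B_2}\le C(\inf_{B_2}|f_a|+m)$. Lemma \ref{absorb} therefore gives $\|w\|_{C^{2,\gamma}(B_1)}\le Cm$. Consequently $\|G_a-k_a\|_{C^\gamma(B_1)}\le Cm$ for all $a$. Using \eqref{kgrad} again, we obtain
\[
[G_a]_{\gamma,B_1}\le C\Big(\inf_{B_1}G_a+m\Big),
\]
which is the assertion.
\end{proof}

We now construct a test function which controls $e$ along every controlled process. For a fixed $q>2$ let
\[
\cE_R(x)=\sum_{j=0}^\infty2^{-jq}e(x,2^jR).
\]
Since $q>\kappa$, the functions $\cE_R$, $0<R\le1$, are uniformly bounded.

\begin{proposition}\label{test}
Let $q>2$ and $\bar b>0$. There are constants $\theta,C_1,C>0$ with the following property. For every $R\in(0,1]$ there is a periodic $\psi\in C^2$ such that $|\psi|\le CR^2$, $|\nabla\psi|\le CR$ and, for all $x$ and $a$,
\begin{equation}\label{testineq}
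\tfrac12A(x,a):D^2\psi(x)-\bar b\,|\nabla\psi(x)|\ge\theta\,\cE_R(x)-C_1G(x,a)-CR^\kappa .
\end{equation}
\end{proposition}

\begin{proof}
Fix an even probability density $\rho\in C_c^\infty(B_1)$ and let $\rho_r=r^{-d}\rho(\cdot/r)$. For $0<r\le1$ and $z\in B_r$ define
\[
\varphi_z(x)=V(x+z)-V(x)-z\cdot\nabla(\rho_r*V)(x),
\]
\[
\psi_r(x)=V(x)-\fint_{B(x,r)}V+\frac\tau{r^2}\fint_{B_r}\varphi_z(x)^2\,dz ,
\]
where the constant $\tau\in(0,1)$ is chosen below. With $M=(\rho_r*D^2V)(x)$ we have
\[
\nabla\varphi_z(x)=\nabla V(x+z)-\nabla V(x)-Mz .
\]
Taylor's formula gives $|\varphi_z|\le Cr^2$ and $|\nabla\varphi_z(x)|\le r\,\omega(x,r)$. It also gives
\begin{equation}\label{psismall}
|\psi_r|\le Cr^2,\qquad|\nabla\psi_r(x)|\le Cr\,\omega(x,r).
\end{equation}

Fix $x$ and $a$. Write $A=A(x,a)$, $\bar G=\fint_{B(x,r)}G(\cdot,a)$ and $n=r\,\omega(x,2r)+r^\kappa$. Both $V-\fint V$ and $\varphi_z$ are integrals of translates of $V$ against signed measures which annihilate affine functions. These measures have bounded total variation. So, when \eqref{frozen} is inserted, the term $l_a$ disappears, and we get at the point $x$
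\[
\tfrac12A:D^2\Big(V-\fint_{B(\cdot,r)}V\Big)\ge\bar G-G(x,a)-Cn,
\]
\[
\big|\tfrac12A:D^2\varphi_z\big|\le G(x+z,a)+G(x,a)+C\bar G+Cn .
\]
We have $\frac12A:D^2(\varphi_z^2)=A\nabla\varphi_z\cdot\nabla\varphi_z+\varphi_z\,A:D^2\varphi_z$ and $|\varphi_z|\le Cr^2$. Hence, for a sufficiently small constant $\tau$,
\begin{equation}\label{bern}
\tfrac12A:D^2\psi_r(x)\ge\tfrac12\bar G+\frac{\tau\nu}{r^2}\fint_{B_r}|\nabla\varphi_z(x)|^2dz-2G(x,a)-Cn .
\end{equation}

Let $\Pi$ be the quadratic polynomial with $\nabla\Pi(x+z)=\nabla V(x)+Mz$ and $\fint_{B(x,r)}(V-\Pi)=0$. Lemma \ref{freeze}(i) at radius $r/2$ and Poincar\'e's inequality give
\[
\omega(x,r/2)^2\le C\Big(\frac1{r^2}\fint_{B_r}|\nabla\varphi_z(x)|^2dz+r^{2\kappa_1}\Big).
\]
Note that $r^{2\kappa_1}\le r^\kappa$ and $\bar G\ge g(x,r)$. Combining this with \eqref{psismall} and \eqref{bern}, we find $\theta>0$ such that
\[
\tfrac12A:D^2\psi_r-\bar b\,|\nabla\psi_r|\ge2\theta e(x,r)-2G(x,a)-C\big(r\,\omega(x,2r)+r^\kappa\big).
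\]
Since $\omega(x,2r)^2\le e(x,4r)$, Young's inequality turns this into
\begin{equation}\label{onescale}
\tfrac12A:D^2\psi_r-\bar b\,|\nabla\psi_r|\ge2\theta e(x,r)-4^{-q}\theta e(x,4r)-2G(x,a)-Cr^\kappa .
\end{equation}
For $r>1$ put $\psi_r=0$. Then \eqref{onescale} remains true with a larger $C$, because $e(x,r)\le Cr^\kappa$.

Now let $\psi=\sum_{j\ge0}2^{-jq}\psi_{2^jR}$, which is a finite sum. Multiply \eqref{onescale} for $r=2^jR$ by $2^{-jq}$ and add over $j$. The terms containing $e(x,4r)$ sum to at most $\theta\cE_R(x)$, and \eqref{testineq} follows. The bounds on $\psi$ and $\nabla\psi$ follow from \eqref{psismall} and $q>2$.
\end{proof}

\section{Average reward per unit time problem}

It costs nothing to weaken (Est) slightly. Let
\[
G^\eta(x,r)=\sup\big\{G(x,a):\ a\in U,\ G(y,a)\le\eta\text{ for some $y$ with }|y-x|\le r\big\}.
\]

\assume{wEst}{There are $p>2$, $\eps\in(0,1]$, $\eta\ge0$ and $t_0\ge1$ such that for every $t\ge t_0$ some $F_t$-measurable $r_t\ge0$ satisfies, almost surely,
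\[
E\{r_t^p\,|\,F_{t-\eps^2}\}\le\eps^p,\qquad G(X_t,a_t)\le G^\eta(X_t,r_t).
\]}

\noindent
Clearly (Est) implies (wEst), with $r_t=|Y_t-X_t|$. The next lemma holds for every $\alpha$. It allows an arbitrary bounded drift, which we shall need after a change of measure.

\begin{lemma}\label{path}
Let $dX_t=\beta_t\,dt+\sigma(X_t,a_t)\,dW_t$ on $[0,T]$, with $|\beta_t|\le\bar b$. Let $q>2$, $\eps\in(0,1]$, $\eta\ge0$ and $t_0\ge1$. Suppose that for $t_0\le t\le T$ there are random variables $r_t\ge0$ with
\[
E\{r_t^q\,|\,F_{t-\eps^2}\}\le K_0\eps^q,\qquad G(X_t,a_t)\le G^\eta(X_t,r_t).
\]
Then there are a progressively measurable process $f$ and a continuous martingale $M$ with $M_0=0$ such that
\[
|f_t|\le C,\qquad E\{f_t\,|\,F_{t-\eps^2}\}\le C\eta\quad(t_0\le t\le T),\qquad\langle M\rangle_T\le C\eps^2T,
\]
and
\begin{equation}\label{decomp}
\int_0^TG(X_t,a_t)\,dt\le\int_0^Tf_t\,dt+M_T+C\eps^\kappa(T+1).
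\end{equation}
\end{lemma}

\begin{proof}
Let $R=K\eps$, where $K\ge1$ is a constant chosen below. If $R>1$, we may take $f=M=0$, because $G$ is bounded. Let $R\le1$. Take $\psi,\theta,C_1$ from Proposition \ref{test} and put
\[
f_t=(C_1+1)G(X_t,a_t)-\theta\,\cE_R(X_t),\qquad M_t=-\int_0^t\nabla\psi(X_s)\cdot\sigma(X_s,a_s)\,dW_s .
\]
By \eqref{testineq}, the drift of $\psi(X_t)$ is at least $G(X_t,a_t)-f_t-CR^\kappa$. Once $K$ is fixed, It\^o's formula gives \eqref{decomp}, and the bounds on $|f_t|$ and $\langle M\rangle_T$ are clear. It remains to estimate the conditional mean of $f_t$. Until $K$ is chosen, the constants below do not depend on it.

Fix $t\ge t_0$. Write $E'$ and $P'$ for conditioning on $F_{t-\eps^2}$, and put
\[
\bar X=X_{t-\eps^2},\qquad\zeta=|X_t-\bar X|+r_t .
\]
By the Burkholder--Davis--Gundy inequality, $E'\zeta^q\le C\eps^q$. Let $j\ge0$ be the smallest integer with $\zeta<2^jR/32$. Suppose that $|y-X_t|\le r_t$ and $G(y,a)\le\eta$. Both $y$ and $X_t$ lie in $B(\bar X,2^jR/32)$. Theorem \ref{harnack} in this ball gives
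\[
G(X_t,a)\le C\eta+C\Big(\frac\zeta{2^jR}\Big)^\gamma e(\bar X,2^{j-1}R).
\]
We have $e(\bar X,2^{j-1}R)\le2^{jq}\cE_{R/2}(\bar X)$. If $j\ge1$, then also $2^j\le64\zeta/R$. Taking the supremum over $(y,a)$, we obtain in both cases $j=0$ and $j\ge1$
\[
G(X_t,a_t)\le C\eta+C\big((\zeta/R)^\gamma+(\zeta/R)^q\big)\,\cE_{R/2}(\bar X).
\]
Therefore
\begin{equation}\label{up}
E'G(X_t,a_t)\le C\eta+CK^{-\gamma}\cE_{R/2}(\bar X).
\end{equation}

On the other hand, $P'(\zeta\le R/4)\ge1/2$ for large $K$. On this event $\cE_{R/2}(\bar X)\le2^d\cE_R(X_t)$, by \eqref{mono}. Hence
\begin{equation}\label{low}
E'\cE_R(X_t)\ge2^{-d-1}\cE_{R/2}(\bar X).
\end{equation}
We choose $K$ so large that also $(C_1+1)CK^{-\gamma}\le2^{-d-1}\theta$, with $C$ from \eqref{up}. Then \eqref{up} and \eqref{low} give $E'f_t\le C\eta$.
\end{proof}

\begin{theorem}\label{average}
Let $\alpha=0$ and assume (Ell) and (Reg). Every controlled process has $I^0\le\lambda$. If it satisfies (Est), or only (wEst), then
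\[
I^0\ge\lambda-C(\eps^\kappa+\eta).
\]
\end{theorem}

\begin{proof}
By It\^o's formula,
\[
E\int_0^Tc(X_t,a_t)\,dt=\lambda T+V(x)-EV(X_T)-E\int_0^TG(X_t,a_t)\,dt .
\]
The upper bound follows from $G\ge0$. Lemma \ref{path} with $q=p$ bounds the last expectation by $C(\eps^\kappa+\eta)T+Ct_0$, which gives the lower bound.
\end{proof}

\section{Risk sensitive control}

For $\alpha\neq0$ we need exponential moments of the accumulated regret.

\begin{lemma}\label{hoeff}
Let $0<\delta\le1\le t_0$ and $\eta\ge0$. Let $f$ be progressively measurable, with $|f_t|\le K$ and $E\{f_t\,|\,F_{t-\delta}\}\le\eta$ for $t_0\le t\le T$. Then for $\beta>0$
\[
\ln E\exp\Big\{\beta\int_0^Tf_t\,dt\Big\}\le\big(\beta\eta+\tfrac12\beta^2K^2\delta\big)T+\beta K(t_0+1).
\]
\end{lemma}

\begin{proof}
We may assume that $n=\lfloor(T-t_0)/\delta\rfloor\ge1$. The integral over the complement of $[t_0,t_0+n\delta]$ is at most $K(t_0+1)$. By Jensen's inequality,
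\[
E\exp\Big\{\beta\int_{t_0}^{t_0+n\delta}f_t\,dt\Big\}\le\frac1\delta\int_{t_0}^{t_0+\delta}E\exp\Big\{\beta\delta\sum_{i=0}^{n-1}f_{s+i\delta}\Big\}ds .
\]
Hoeffding's lemma gives $E\{e^{\beta\delta f_t}\,|\,F_{t-\delta}\}\le\exp(\beta\delta\eta+\frac12\beta^2\delta^2K^2)$. We apply this $n$ times, starting from the last term of the sum.
\end{proof}

\begin{theorem}\label{risk}
Let $\alpha\in\R$ and assume (Ell) and (Reg). Every controlled process has $I^\alpha\le\lambda$. If it satisfies (Est), or only (wEst), then
\[
I^\alpha\ge\lambda-C(\eps^\kappa+\eta).
\]
\end{theorem}

\begin{proof}
Let $D$ be the stochastic exponential of $\alpha\int_0^\cdot\nabla V(X_t)\cdot\sigma(X_t,a_t)\,dW_t$. For a fixed horizon $T$ let $d\tilde P=D_T\,dP$. Under $\tilde P$ the process $X$ has the same diffusion matrix and the bounded drift $b+\alpha A\nabla V$. Put $Z=\int_0^TG(X_t,a_t)\,dt$. It\^o's formula for $V(X_t)$ gives
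\[
\alpha\int_0^Tc(X_t,a_t)\,dt=\alpha\big(\lambda T+V(x)-V(X_T)-Z\big)+\ln D_T .
\]
Thus
\begin{equation}\label{tilt}
\Big|\frac1\alpha\ln Ee^{\alpha\int_0^Tc(X_t,a_t)dt}-\lambda T-\frac1\alpha\ln\tilde Ee^{-\alpha Z}\Big|\le\operatorname{osc}V .
\end{equation}
For $\alpha=0$ this is the identity used in Theorem \ref{average}, with $\tilde P=P$. Since $Z\ge0$, we get $I^\alpha\le\lambda$.

Now assume (wEst) and let $q=(p+2)/2$. All conditional moments of $D_t/D_{t-\eps^2}$ given $F_{t-\eps^2}$ are bounded by constants. By Bayes' formula and H\"older's inequality,
\[
\tilde E\{r_t^q\,|\,F_{t-\eps^2}\}\le C\eps^q .
\]
Hence Lemma \ref{path} applies under $\tilde P$. For $\beta>0$ we have $\tilde Ee^{2\beta M_T}\le e^{C\beta^2\eps^2T}$. By \eqref{decomp}, the Cauchy--Schwarz inequality and Lemma \ref{hoeff} with $\delta=\eps^2$,
\begin{equation}\label{expo}
\ln\tilde Ee^{\beta Z}\le C_\beta\big((\eps^\kappa+\eta)T+t_0\big)\qquad\text{for every }\beta>0 .
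\end{equation}
For any bounded random variable $Z$ the function $s\mapsto\frac1s\ln\tilde Ee^{-sZ}$ is nondecreasing. So for $\beta=|\alpha|+1$
\begin{equation}\label{sandwich}
-\frac1\beta\ln\tilde Ee^{\beta Z}\le\frac1\alpha\ln\tilde Ee^{-\alpha Z}\le\frac1\beta\ln\tilde Ee^{-\beta Z}.
\end{equation}
The lower bound follows from \eqref{tilt}, \eqref{expo} and \eqref{sandwich}.
\end{proof}

\begin{remark}
Periodicity was needed only for Lemma \ref{exist} and to bound $V(X_T)$. Suppose that (Ell) and (Reg) hold on $\R^d$ without periodicity. Suppose also that \eqref{bellman} has a solution $V$ which is bounded above and satisfies $\|\nabla V\|_{C^{1,\gamma}(\R^d)}<\infty$. Then the lower bounds in Theorems \ref{average} and \ref{risk} hold with the same proofs.
\end{remark}

\section{Time discretization and other perturbations}\label{cons}

In this section $\alpha\in\R$ is arbitrary, (Ell) and (Reg) hold, and $u$ is any Bellman control. All parameters $h,r,\varrho$ belong to $(0,1]$. Whenever the value of $\eps$ chosen in a proof exceeds $1$, the assertion is trivial.

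\begin{corollary}\label{general}
Consider a controlled process with $a_t=u(Y_t)$ for $t\ge1$, where $Y_t$ is $F_t$-measurable and lies within distance $r$ of the set $\{X_s:\ t-h\le s\le t\}$. Then
\[
0\le\lambda-I^\alpha\le C(h^{\kappa/2}+r^\kappa).
\]
\end{corollary}

\begin{proof}
We have $|Y_t-X_t|\le r+2\sup_{t-h\le s\le t}|X_s-X_{t-h}|$. Hence $E\{|Y_t-X_t|^4\,|\,F_{t-h}\}\le\eps^4$ with $\eps=C(\sqrt h+r)\ge\sqrt h$. By the tower property (Est) holds with $p=4$ and $\eta=0$.
\end{proof}

The corollary covers regular and irregular sampling, delays, rounding of the state to a grid, and any combination of these. The same control $u$ serves in all cases, and it need not be adapted to $h$ or $r$. In particular, $\lambda$ is indeed the optimal value. We can now estimate the functionals of \cite{St}.

\begin{corollary}\label{discrete}
For the process of Example \ref{ex1},
\[
0\le\lambda-I^\alpha\le Ch^{\kappa/2},\qquad|I^{\alpha,h}(u)-\lambda|\le Ch^{\kappa/2}.
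\]
For data of class $C^{1,1}$ both errors are $O(h)$.
\end{corollary}

\begin{proof}
The first estimate is a special case of Corollary \ref{general}. Put $\Delta_t=c(X_t,a_t)-c(X_{[t]},a_t)$. For $T=nh$, formula \eqref{tilt} holds for the discrete reward if $Z$ is replaced by $Z+\int_0^T\Delta_t\,dt$.

The action $a_t$ is $F_{[t]}$-measurable and the drift under $\tilde P$ is bounded. Taylor's formula therefore gives $|\tilde E\{\Delta_t\,|\,F_{[t]}\}|\le Ch^{\kappa/2}$. By Lemma \ref{hoeff} with $\delta=h$, for every $\beta>0$,
\[
\ln\tilde E\exp\Big\{\pm\beta\int_0^T\Delta_t\,dt\Big\}\le C_\beta\big(h^{\kappa/2}T+1\big).
\]
Apply \eqref{sandwich} to $Z+\int_0^T\Delta_t\,dt$. On the right we use $Z\ge0$. On the left we use \eqref{expo} and the Cauchy--Schwarz inequality.
\end{proof}

The next corollary is an approximate separation principle. It requires no nonlinear filter.

\begin{corollary}\label{partial}
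Suppose that the controller observes only $O_t=\int_0^tX_s\,ds+\varrho\,W'_t$, where $X$ is the lifted state and $W'$ is an $(F_t)$-Brownian motion independent of $W$. Let
\[
a_t=u\Big(\frac{O_{n\varrho}-O_{(n-1)\varrho}}\varrho\Big)\qquad\text{for }n\varrho\le t<(n+1)\varrho,\ n\ge1,
\]
with any constant action on $[0,\varrho)$. Then $0\le\lambda-I^\alpha\le C\varrho^{\kappa/2}$.
\end{corollary}

\begin{proof}
The system is constructed one interval at a time. If $Y_t$ denotes the argument of $u$, then
\[
Y_t-X_t=\frac1\varrho\int_{(n-1)\varrho}^{n\varrho}(X_s-X_t)\,ds+W'_{n\varrho}-W'_{(n-1)\varrho}.
\]
So $E\{|Y_t-X_t|^4\,|\,F_{t-2\varrho}\}\le C\varrho^2$ for $t\ge2$, and (Est) holds with $\eps=C\sqrt\varrho$ and $\eta=0$.
\end{proof}

We also obtain a quantitative stability result for Markov controls.

\begin{corollary}\label{smooth}
Let $U$ be a compact convex subset of a Euclidean space. Let $b$ and $A$ be affine in $a$, and let $c$ be concave in $a$. Then the smooth Markov control $a_t=(\rho_r*u)(X_t)$, with $\rho_r$ as in the proof of Proposition \ref{test}, satisfies $0\le\lambda-I^\alpha\le Cr^\kappa$.
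\end{corollary}

\begin{proof}
The function $G(x,\cdot)$ is convex, so $G(x,(\rho_r*u)(x))\le G^0(x,r)$. Thus (wEst) holds with $r_t=\eps=r$ and $\eta=0$.
\end{proof}

One elementary model shows that these results are sharp.

\begin{example}\label{ex2}
Let $d=1$, $\alpha=0$, $U=\{-1,1\}$, $b=0$, $A=1$ and $c(x,a)=a\,n^{-\kappa}\sin nx$, where $n\in\mathbb N$. The data are bounded in $C^\kappa$ and $V$ is bounded in $C^{2,\gamma}$, uniformly in $n$. We have $\lambda=\frac2\pi n^{-\kappa}$ and $u(x)=\operatorname{sign}\sin nx$, with either value at the zeros. The state is a Brownian motion, so its law on the torus tends to the uniform one.

(a) \emph{The order in $h$.} We have $E\{\sin nX_t\,|\,F_{[t]}\}=e^{-n^2(t-[t])/2}\sin nX_{[t]}$. Hence the sampled control $u(X_{[t]})$ is the best of all controls which are constant between the samples. Its loss is
\[
\frac2\pi\,n^{-\kappa}\Big(1-\frac{1-e^{-n^2h/2}}{n^2h/2}\Big).
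\]
For $n=1$ this equals $h/(2\pi)+O(h^2)$, so the order $h$ cannot be improved even for analytic data. For $n=\lceil h^{-1/2}\rceil$ the loss has order $h^{\kappa/2}$. Thus the exponent $\kappa$ in \eqref{main} is optimal among bounds which are uniform over the class.

In the remaining parts $n=1$.

(b) \emph{The order in $\varrho$.} In the setting of Corollary \ref{partial}, the Kalman--Bucy filter shows that the conditional law of $X_t$ is Gaussian with variance tending to $\varrho$. The best observation based control therefore earns $\frac2\pi e^{-\varrho/2}$. Its loss has exact order $\varrho$.

(c) \emph{The value $p=2$ is not admissible.} Let $s(x)$ be the distance from $x$ to $\pi\mathbb Z$, and let $x^*$ be the reflection of $x$ in a nearest point of $\pi\mathbb Z$. At each time $i\eps^2$ draw an independent variable $\xi_i$, uniform on $[0,1]$. For $i\eps^2\le t<(i+1)\eps^2$ put $Y_t=X_t^*$ if $s(X_t)\ge\eps$ and $\xi_i\le\eps^2/(4s(X_t)^2)$. Otherwise put $Y_t=X_t$. Then $E\{|Y_t-X_t|^2\,|\,F_{t-\eps^2}\}\le\eps^2$, but the control $u(Y_t)$ loses
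\[
\frac2\pi\int_\eps^{\pi/2}2\sin s\;\frac{\eps^2}{4s^2}\,ds\sim\frac1\pi\,\eps^2\ln\frac1\eps .
\]

(d) \emph{The conditioning is necessary.} Put $Y_t=X_t^*$ if $s(X_t)<r$, and $Y_t=X_t$ otherwise. For $t\ge1$ the moment $E|Y_t-X_t|^p$ has order $r^{p+1}$, while the loss has order $r^2$. So an unconditional $L^p$ error of size $\eps$ can cost $\eps^{2p/(p+1)}$.

(e) \emph{Nondegeneracy cannot be dropped.} If we take $A=0$, $X_t\equiv\eps/2$ and $Y_t\equiv-\eps/2$, then $u(Y_t)$ earns $2\sin(\eps/2)$ less than $u(X_t)$.
\end{example}

\section{CONCLUSIONS}

For uniformly nondegenerate diffusions on the torus, every Bellman control can be implemented by time discretization. With $C^{1,1}$ data the loss is $O(h)$, for the average reward and for every risk factor, and this order is the best possible. The reason is more general than sampling: an error of size $\eps$ in the state, in the sense of (Est), costs $O(\eps^2)$, however irregular the control is. The proof uses no convergence of transition kernels and no information about the switching sets. It does not identify the leading constant, and it does not apply to degenerate diffusions or to Markov controls which are far from optimal.

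\end{document}
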